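# Precise Minimax Regret for Logistic Regression When Future Features Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online logistic regression with binary labels and unrestricted weights in a fixed dimension $d\ge2$. The features are independent and uniform on the unit sphere or ball, and the labels are the worst possible for the realized feature sequence. Precise analyses of this problem evaluate the Shtarkov sum, whose optimal learner reads all $T$ features in advance. We show that a learner receiving features one at a time cannot match it. The expected minimax regret of such a learner is

$$(d-1)\Big(\log T+\sqrt{(2\log 2)\log T}-\tfrac34\log\log T\Big)+O(1),$$

whereas the expected logarithm of the Shtarkov sum is $(d-1)\log T+O(\log\log T)$.

The same expansion holds when the learner may look $cT/\sqrt{\log T}$ features ahead, for a small constant $c>0$. This order of lookahead is sharp for the $\sqrt{\log T}$ term. The lower bound comes from rare chains of nearly exact bisections in a random hyperplane arrangement. The matching learner predicts with a geometric mean of volumes taken at about $\sqrt{2\log_2T}$ scales.

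## 1. Introduction

Online logistic regression is a game of $T$ rounds. In round $t$ a learner sees a feature $\mathbf x_t\in\mathbb R^d$, assigns probabilities to the two labels, and pays the logarithmic loss of the true label $y_t\in\{-1,1\}$. Its *regret* is its total loss minus that of the best weight vector in hindsight.

Jacquet, Shamir and Szpankowski (2022) pose this game for a learner that knows only past and present features. They then fix the whole sequence $\mathbf x^T$ and study the minimax regret through the Shtarkov sum $S_T(\mathbf x^T)$. Their main examples are features uniform on a sphere or a ball. However, the learner attaining $\log S_T(\mathbf x^T)$ uses $\mathbf x_{t+1},\dots,\mathbf x_T$ to predict $y_t$. If random features really arrive one at a time, the Shtarkov sum gives only a lower bound. We determine, up to an additive constant, how far this bound can be raised in those two examples.

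**Table 1: Comparison of results** (unrestricted weights unless stated; $d\ge2$ is fixed in the last column)

| Problem setting | Previous results | This paper |
|---|---|---|
| Arbitrary features, known in advance | At most $d\log(eT/d)$, tight in order (Chardon et al., 2026) | |
| Spherical features, known in advance | $(d\pm1)\log T+O(\log\log T)$ (Drmota et al., 2026a); $\frac d2\log T+\frac{d-2}2\log R+O(\log\log T)$ for weights bounded by $R=O(T/\log^{4.5}T)$ (Drmota et al., 2026b) | $(d-1)\log T+O(\log\log T)$ |
| Spherical features, revealed online | Lower bounds inherited from the row above | $(d-1)\big(\log T+\sqrt{(2\log2)\log T}-\frac34\log\log T\big)+O(1)$ |

**Our Contributions and Methods.** Theorem 1 is a lower bound for all online learners, and Theorem 2 matches it up to $O(1)$. Theorem 4 identifies the order of lookahead at which the new $\sqrt{\log T}$ term disappears.

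The origin of this term is easy to describe. The features divide the weight space into about $T^{d-1}$ cells, and locating the right cell costs $(d-1)\log T$. Each time a new feature bisects the current cell, the learner can be made to lose one more bit. A run of $k$ further bisections has probability roughly $2^{-k^2/(2(d-1))}$. Among $T^{d-1}$ cells we therefore expect a run of length $(d-1)\sqrt{2\log_2T}$. The third term arises because the cuts must come in the right order and must be balanced to within about $k^{-1/2}$.

We make this rigorous by a second moment argument for chains that adapt to the learner. For the upper bound we construct a multiscale potential and control a high moment of the learner's inverse probability.

**Related Work.** The fixed design minimax regret is the logarithm of the sum introduced by Shtarkov (1987). Jacquet et al. (2022) state a leading term $\frac d2\log T$ for spherical features. For unrestricted weights and $d\ge3$ this is too small, since Cover's (1965) count of separable labelings already gives $(d-1)\log T-O(1)$. The effect of large weights is analyzed by Drmota et al. (2026a,b), and our fixed design estimate is a modest refinement of their results. Bounds for arbitrary known designs are due to Qian et al. (2024) and Chardon et al. (2026). With adversarial online features and unrestricted weights, sublinear regret is impossible (Foster et al., 2018).

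The closest work on random online features is Wu et al. (2022), who introduced the expected worst case regret used here. They prove polylogarithmic upper bounds for VC classes, even when the feature distribution is unknown, and derive lower bounds from fixed design regret. We know of no earlier result that separates the two regrets for logistic regression with spherical features.

Several of our tools have precedents. The bisecting adversary goes back to Littlestone (1988). Volumes of parallel bodies at many scales serve as potentials for contextual search in Liu et al. (2021). Predicting with a root of a potential to control an exponential moment is the device of Campbell (1965). Qian et al. (2024) treat the features near the decision boundary separately, as we do in Theorem 4.

## 2. Problem Formulation and Notation

Fix $d\ge2$ and put $m=d-1$. The features are i.i.d. and uniform on the unit sphere $\mathcal S_d$ or the unit ball $\mathcal B_d$ of $\mathbb R^d$. Logarithms are natural unless indicated. The positive constants $c,C$ and all implied constants depend only on $d$, and $T$ is large in terms of $d$. With $p(z)=(1+e^{-z})^{-1}$, let

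$$P(y^T|\mathbf x^T,\mathbf w)=\prod_{t=1}^Tp(y_t\langle\mathbf x_t,\mathbf w\rangle),\qquad \mathbf w\in\mathbb R^d .$$

A *learner with lookahead $\ell$* is a distribution $Q(y^T|\mathbf x^T)$ whose marginal on $y^t$ depends only on the features up to time $t+\ell$, for every $t$. It may depend on $T$ and on the feature distribution. Mixtures of such learners again have lookahead $\ell$. Define

$$R_T(Q|\mathbf x^T)=\max_{y^T}\log\frac{\sup_{\mathbf w}P(y^T|\mathbf x^T,\mathbf w)}{Q(y^T|\mathbf x^T)},\qquad \bar r_T(\ell)=\inf_Q\mathbf E\,R_T(Q|\mathbf x^T),$$

where the infimum is over learners with lookahead $\ell$. The maximum is inside the expectation, so the labels may depend on all the features. The online game is $\ell=0$. For $\ell=T$, Shtarkov's theorem gives

$$\bar r_T(T)=\mathbf E\log S_T(\mathbf x^T),\qquad S_T(\mathbf x^T)=\sum_{y^T}\sup_{\mathbf w}P(y^T|\mathbf x^T,\mathbf w).$$

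We often drop $\mathbf x^T$ from the notation. Throughout, $q=\lceil\sqrt{2\log_2T}\,\rceil$ and

$$\begin{aligned}\Phi_d(T)&:=m\Big(\log T+\sqrt{(2\log2)\log T}-\tfrac34\log\log T\Big)\\&\;=m\big(\log T+q\log2-\tfrac32\log q\big)+O(1).\end{aligned}\tag{1}$$

A *convex body* is a compact convex set with nonempty interior. We use two standard facts.

**(F1)** Any $k$ hyperplanes divide $\mathbb R^n$ into at most $(1+k)^n$ cells.

**(F2)** Suppose an affine function maps a convex body in $\mathbb R^n$ onto an interval of length $\omega>0$. Let $f$ be the density of its value at a uniform point of the body. Then $f\le n/\omega$ everywhere, and $f\ge(\delta/\omega)^{n-1}/\omega$ at points of the interval at distance at least $\delta$ from both ends. This is trivial for $n=1$. For $n\ge2$ it follows from Brunn's theorem that $f^{1/(n-1)}$ is concave on the interval.

## 3. Main Results

### 3.1. A Lower Bound Beyond the Shtarkov Sum

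Call $y^T$ *separable* if $y_t\langle\mathbf x_t,\mathbf w\rangle>0$ for some $\mathbf w$ and all $t$. For such labels $\sup_{\mathbf w}P(y^T|\mathbf w)=1$.

**Theorem 1.** *Let $d\ge2$ be fixed and let the features be i.i.d. uniform on $\mathcal S_d$ or $\mathcal B_d$. There are $c,C>0$ such that, for every learner $Q$ with lookahead $\ell\le cT/\sqrt{\log T}$, with probability $1-O(\log^{-2}T)$ some separable $y^T$ satisfies*

$$-\log Q(y^T|\mathbf x^T)\ge\Phi_d(T)-C.$$

Since $R_T\ge\log S_T\ge0$, it follows that $\bar r_T(\ell)\ge\Phi_d(T)-O(1)$ for these $\ell$.

### 3.2. A Matching Online Learner

**Theorem 2.** *For the dimension and features of Theorem 1, there is a learner without lookahead such that $\mathbf E\,R_T(Q|\mathbf x^T)\le\Phi_d(T)+O(1)$. Hence, uniformly for $0\le\ell\le cT/\sqrt{\log T}$,*

$$\bar r_T(\ell)=(d-1)\Big(\log T+\sqrt{(2\log2)\log T}-\tfrac34\log\log T\Big)+O(1).$$

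The learner is built from a potential on convex bodies $K\subset\mathbb R^d$. For $1\le j\le q$ set

$$\lambda_j=\frac{2^{j-q}}T\sqrt{qj(q+1-j)},\qquad N_j(K)=\frac{\operatorname{vol}(K+\lambda_j\mathcal B_d)}{\operatorname{vol}(\lambda_j\mathcal B_d)},\qquad Z(K)=\prod_{j=1}^qN_j(K)^{1/q}.$$

Note that $Z(K)\ge1$ and

$$\lambda_q=q/T,\qquad\sqrt2\le\lambda_{j+1}/\lambda_j\le2\sqrt2.\tag{2}$$

The following lemma, proved in Appendix A, says that $Z$ is nearly additive under a random cut, even in the $q$-th moment.

**Lemma 3.** *Let $K\subset\mathbb R^d$ be a convex body and $\theta$ a unit vector. If the hyperplane $\langle\theta,\cdot\rangle=b$ splits $K$ into convex bodies $K_-$ and $K_+$, put*

$$\Gamma(b)=\Big(\frac{Z(K_-)+Z(K_+)}{Z(K)}\Big)^q.$$

*Otherwise put $\Gamma(b)=1$. Then $\int_{\mathbb R}(\Gamma(b)-1)_+\,db\le Cq/T$.*

### 3.3. Long Lookahead

**Theorem 4.** *For the dimension and features of Theorem 1, let $B$ be an integer with $1\le B\le\sqrt{\log T}$, and let $\ell\ge T/B$. Then*

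$$-C\le\bar r_T(\ell)-(d-1)\log T\le CB\log\Big(2+\frac{\log T}{B^2}\Big).$$

Taking $B=1$ and $B=\lceil T/\ell\rceil$, and using Theorem 2, we obtain the following.

**Corollary 5.** *Under the same assumptions, the cost of not knowing the future features is*

$$\bar r_T(0)-\mathbf E\log S_T(\mathbf x^T)=(d-1)\sqrt{(2\log2)\log T}+O(\log\log T).$$

*Lookahead $\ell\le cT/\sqrt{\log T}$ reduces this cost by only $O(1)$. If $\ell\sqrt{\log T}/T\to\infty$, the cost falls to $o(\sqrt{\log T})$.*

We do not determine the $O(1)$ term in Theorem 2 or its growth with $d$.

## 4. Analysis

### 4.1. Proof of Theorem 1

A uniform point of $\mathcal S_d$ or $\mathcal B_d$ can be obtained by deterministically changing the length of a standard Gaussian vector. This preserves separability, so we may assume that the features are standard Gaussian.

Identify a feature $\mathbf x=(g_0,\mathbf g)$ with the affine function $g(v)=g_0+\langle\mathbf g,v\rangle$ on $\mathbb R^m$, and write $g_t$ for the feature of round $t\ge1$. A feature *cuts* a set if it vanishes somewhere on it. Let $D_u$ be the ball with center $u$ and radius $r=1/(4\sqrt m\,T)$. Conditioning on $\mathbf g$ gives

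$$\Pr(g\text{ cuts }D_u)\le\frac{2r\,\mathbf E\|\mathbf g\|}{\sqrt{2\pi}}\le\frac1{4T}.\tag{3}$$

Put $n_1=\lfloor T/4\rfloor$, $k=2mq$, $n=\lfloor T/(4k)\rfloor$ and $\varepsilon=q^{-1/2}$. The first $2n_1$ rounds are followed by $k$ *blocks* of $2n$ rounds each. We choose $c$ in the theorem so that $\ell\le n$.

**Step 1: many starting balls.** Let $\mathcal G=(A/T)\mathbb Z^m\cap[0,1]^m$, where $A\ge1$ is a constant, and let $N=|\mathcal G|=\Theta(T^m)$. Call $u\in\mathcal G$ *clean* if none of the first $2n_1$ features cuts $D_u$. Let $X$ be the number of distinct patterns $(\operatorname{sign}g_t(u))_{t\le n_1}$ among clean points.

A feature separates $u$ from $u'$ with probability equal to the angle between $(1,u)$ and $(1,u')$ divided by $\pi$. This is at least $c\|u-u'\|$. So $u$ shares its pattern with another grid point with probability at most $\sum_{u'\ne u}e^{-cn_1\|u-u'\|}$, which is at most $1/4$ for large $A$. Together with (3), this gives $\mathbf EX\ge N/2$.

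One hyperplane meets $O(T^{m-1})$ of the balls. By (F1), applied within that hyperplane, it also splits $O(T^{m-1})$ cells formed by the others. Changing one feature therefore changes $X$ by $O(T^{m-1})$. The bounded differences inequality gives $X\ge N/4$ with probability $1-e^{-cT}$.

On this event choose one clean point for each pattern. At most $N/8$ patterns have $Q$-probability above $8/N$. Hence there is a set $\mathcal I$ of at least $N/8$ clean points whose patterns satisfy

$$-\log Q(y^{n_1})\ge\log(N/8)=m\log T-O(1).\tag{4}$$

Since $\ell\le n_1$, the set $\mathcal I$ is determined by the first $2n_1$ features. We condition on these features from now on.

**Step 2: chains of bisections.** Let $K\subset D_u$ be a convex body of volume $V$. Let $h_K(g)$ be the median of $g$ under the uniform distribution on $K$. Define

$$\eta_K=\frac{\varepsilon V^{1/m}}{2m},\qquad G_K=\Big\{g:\ \max_Kg-\min_Kg\ge V^{1/m},\ \ |h_K(g)|\le\eta_K\Big\}.$$

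By (F2), each $g\in G_K$ splits $K$ into parts of volumes $V(1\pm\delta)/2$ with $|\delta|\le\varepsilon$.

For a given block, let $E_K$ be the event that exactly one of its features cuts $D_u$, and that this feature lies in the first half of the block and belongs to $G_K$. The next lemma is proved in Appendix B.

**Lemma 6.** *Let $u,u'\in\mathcal G$ be at distance $\Delta>0$, and let $K\subset D_u$ and $K'\subset D_{u'}$ be convex bodies. Then*

$$-\log\Pr(E_K)\le\frac1m\log\frac{\operatorname{vol}D_u}{\operatorname{vol}K}+\frac32\log q+C,\tag{5}$$

$$\Pr(E_K\cap E_{K'})\le e^{C/(n\Delta)}\Pr(E_K)\Pr(E_{K'}).\tag{6}$$

Fix an integer $k_0\in[1,mq]$, to be chosen in Step 3, and put $\alpha_j=(1-j/k_0)_+$. For each $u\in\mathcal I$ we build a chain $D_u=K_0\supset K_1\supset\cdots$ together with its own label sequence. Every feature that does not cut $D_u$ is labeled by its sign on $D_u$.

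In block $j$ the chain *fails* unless $E_{K_{j-1}}$ occurs. If it occurs, the two labels of the cutting feature correspond to volume fractions $(1\pm\delta)/2$ of $K_{j-1}$. The numbers $(1\pm\alpha_j\delta)/2$ sum to one. So one of the labels has volume fraction $(1+\delta_j)/2$ and conditional $Q$-probability at most $(1+\alpha_j\delta_j)/2$, where $|\delta_j|\le\varepsilon$. Choose this label, and let $K_j$ be the corresponding part of $K_{j-1}$. Because $\ell\le n$, the choice is determined by the end of block $j$.

The learner's loss on the first $j$ cutting features is at least

$$\Lambda_j=j\log2-\sum_{i\le j}\alpha_i\delta_i .$$

The chain *succeeds*, and stops, at the first $\tau$ with $\Lambda_\tau\ge k_0\log2$. The increments of $\Lambda_j$ lie in $[\frac12\log2,1]$. Thus a chain that does not fail succeeds at some $\tau\le2k_0\le k$. Since $|\Lambda_\tau-\tau\log2|\le\tau\varepsilon$, we then have

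$$\Lambda_\tau=k_0\log2+O(1),\qquad|\tau-k_0|=O(\sqrt q).\tag{7}$$

Let $M_u$ be the product of the factors $\mathbf 1(E_K)/\Pr(E_K)$, evaluated at $K=K_{j-1}$, over the blocks $j$ that the chain enters. Each factor has conditional mean one, so $\mathbf EM_u=1$. Moreover, $M_u>0$ exactly when the chain succeeds.

**Step 3: a deterministic bound on $M_u$.** Consider a successful chain and let $\sigma_j=\log(\operatorname{vol}K_0/\operatorname{vol}K_j)$. Then $\sigma_j-\sigma_{j-1}\le\log2-\delta_j+\varepsilon^2$, so

$$\sum_{j=1}^\tau\sigma_{j-1}=\sum_{j=1}^\tau(\tau-j)(\sigma_j-\sigma_{j-1})\le\frac{\tau^2}2\log2-\sum_{j=1}^\tau(\tau-j)\delta_j+O(q).$$

For $j\le\tau$ we have $|(\tau-j)-k_0\alpha_j|\le|\tau-k_0|$. Hence (7) gives

$$-\sum_{j\le\tau}(\tau-j)\delta_j=-k_0\sum_{j\le\tau}\alpha_j\delta_j+O(q)=k_0(k_0-\tau)\log2+O(q).$$

Also $\tau^2+2k_0(k_0-\tau)=k_0^2+(\tau-k_0)^2=k_0^2+O(q)$. Summing (5) over the blocks, we obtain

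$$\log M_u\le\frac{k_0^2\log2}{2m}+\frac32k_0\log q+C_1q\le\frac{m\log2}2\Big(\frac{k_0}m+\frac32\log_2q\Big)^2+C_1q,$$

with $C_1$ independent of $k_0$. Now take

$$k_0=\big\lfloor m\big(q-\tfrac32\log_2q-C_2\big)\big\rfloor.$$

Since $(q-1)^2\log2\le2\log T$, a sufficiently large constant $C_2$ ensures

$$M_u\le T^me^{-q}.\tag{8}$$

**Step 4: some chain succeeds.** Apply (6) block by block. A chain that has stopped contributes the factor one, so

$$\mathbf E[M_uM_{u'}]\le e^{Ck/(n\Delta)}\le\exp\Big(\frac{C\log T}{T\Delta}\Big).$$

This is $1+O(\log^{-2}T)$ when $\Delta\ge(\log^3T)/T$. For each $u$ there are $O(\log^{3m}T)$ closer points $u'$, including $u$ itself. For these, (8) gives $\mathbf E[M_uM_{u'}]\le T^me^{-q}$. Therefore

$$\operatorname{Var}\Big(\frac1{|\mathcal I|}\sum_{u\in\mathcal I}M_u\Big)=O\big(\log^{-2}T+e^{-q}\log^{3m}T\big)=O(\log^{-2}T).$$

By Chebyshev's inequality, some chain succeeds with probability $1-O(\log^{-2}T)$.

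Take a point $v$ in the interior of its last body at which no feature vanishes, and set $y_t=\operatorname{sign}g_t(v)$ for all $t\le T$. This separable sequence extends the labels of the chain. By (4) and (1), the learner's loss on it is at least

$$m\log T+k_0\log2-O(1)=\Phi_d(T)-O(1).\qquad\blacksquare$$

### 4.2. Proof of Theorem 2

We first dispose of moderate weights. The following lemma is proved in Appendix C.

**Lemma 7.** *With probability at least $1-T^{-2}$, the following hold for all $1\le s\le\frac12\log T$, where $H=Te^s\log^2T$.*

*(a) For every $\mathbf u$ with $\|\mathbf u\|_\infty=1$, at most $C(\log T)/s$ features satisfy $|\langle\mathbf x_t,\mathbf u\rangle|\le e^{-s}/T$.*

*(b) For every $y^T$ and $\mathbf w$, either*

$$\log\frac{P(y^T|\mathbf w)}{Q_H(y^T)}\le m\log H+C\log\log T,\tag{9}$$

*or there is $\mathbf w'$ such that*

$$\|\mathbf w'\|_\infty\ge H,\qquad P(y^T|\mathbf w')\ge P(y^T|\mathbf w),\qquad-\log P(y^T|\mathbf w')\le\frac{C\log T}s.\tag{10}$$

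*Here $Q_H$ is a learner without lookahead, depending only on $d,T,H$, that always satisfies $Q_H\ge2^{-T-1}$.*

Our learners give constant weight to $Q_H$. The exceptional event in the lemma therefore contributes $O(1/T)$ to the expected regret, and we ignore it.

Take $J=\lceil\sqrt q\,\rceil$ and $H=1/\lambda_J$. Then

$$\log H=\log T+(q-J)\log2+O(\log q).$$

Since $J/\log q\to\infty$, the right side of (9) is below $\Phi_d(T)$ for large $T$. Also $s=\Theta(q)$. It remains to compete with weights satisfying

$$\|\mathbf w\|_\infty\ge H,\qquad-\log P(y^T|\mathbf w)=O(q).\tag{11}$$

**Step 1: random hyperplanes.** Divide these weights into $2d$ *charts* according to the position and sign of a largest coordinate. By symmetry it suffices to describe the chart

$$\mathbf w=(1,v)/z,\qquad(v,z)\in K^*:=[-1,1]^m\times[0,1/H]\subset\mathbb R^d.$$

Let $U_1,\dots,U_T$ be i.i.d. with distribution function $p$, independent of the features, and put

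$$f_t(v,z)=\langle\mathbf x_t,(1,v)\rangle-zU_t .$$

Then

$$P(y^T|\mathbf w)=\Pr\nolimits_U\big(y_tf_t(v,z)>0\text{ for all }t\big).\tag{12}$$

Write the hyperplane $f_t=0$ as $\langle\theta,\cdot\rangle=b$, where $\theta$ is the normalized gradient of $f_t$. We claim that $(\theta,b)$ has a bounded density on $\mathcal S_d\times\mathbb R$.

The pair $(\theta,b)$ is a function of the uniform direction $\mathbf x_t/\|\mathbf x_t\|$ and the independent ratio $\zeta=U_t/\|\mathbf x_t\|$. For both the sphere and the ball, $\zeta$ has density

$$\mathbf E\big[\|\mathbf x_t\|\,p'(\|\mathbf x_t\|\zeta)\big]=O\big((1+|\zeta|)^{-d-1}\big).$$

If $(\mathbf x_t,U_t)$ were standard Gaussian, this density would be proportional to $(1+\zeta^2)^{-(d+1)/2}$. So the law of $(\theta,b)$ is at most a constant times its law in the Gaussian case. In that case $\theta$ is uniform and $b$ is independent of it, with density proportional to $(1+b^2)^{-(d+1)/2}$. This proves the claim.

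**Step 2: the learner.** Given $U$, call $y^t$ *feasible* if some point of $K^*$ satisfies $y_if_i>0$ for all $i\le t$. The closure $K(y^t)$ of the set of such points is then a convex body.

The learner $Q^U$ acts as follows. If $f_t$ has constant sign on the interior of $K=K(y^{t-1})$, it gives that label probability one. Otherwise $f_t$ splits $K$ into $K_-$ and $K_+$, and the labels $\pm1$ receive probabilities

$$\frac{Z(K_\pm)}{Z(K_-)+Z(K_+)}.$$

Let $\bar Q=\mathbf E_UQ^U$. Our final learner is the uniform mixture of $Q_H$ and the $2d$ learners $\bar Q$, one for each chart. It uses no lookahead.

**Step 3: a moment bound.** Let

$$\Psi_t=\sum_{y^t\text{ feasible}}Z(K(y^t))^q\,Q^U(y^t)^{1-q}.$$

When a body is split, its term is multiplied by exactly the factor $\Gamma(b)$ of Lemma 3, because

$$\sum_\pm Z(K_\pm)^q\Big(\frac{Z(K_\pm)}{Z(K_-)+Z(K_+)}\Big)^{1-q}=\big(Z(K_-)+Z(K_+)\big)^q.$$

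Lemma 3 and Step 1 give $\mathbf E\Psi_t\le(1+Cq/T)\,\mathbf E\Psi_{t-1}$. Hence $\mathbf E\Psi_T\le e^{Cq}Z(K^*)^q$.

Next, $N_j(K^*)\le C\lambda_j^{-m}(1+\lambda_J/\lambda_j)$, and (2) gives $\sum_j\log(1+\lambda_J/\lambda_j)=O(J^2)=O(q)$. Furthermore,

$$\prod_{j=1}^q\lambda_j=(\sqrt q/T)^q\,2^{-q(q-1)/2}\,q!.$$

By Stirling's formula,

$$\log Z(K^*)\le m\Big(\log T+\frac q2\log2-\frac32\log q\Big)+O(1).$$

Since $(\log T)/(q-1)=\frac q2\log2+O(1)$, we conclude from (1) that

$$\frac{\log\mathbf E\Psi_T}{q-1}\le\Phi_d(T)+O(1).\tag{13}$$

**Step 4: the regret.** Put $\bar\Psi=\mathbf E_U\Psi_T$, a function of the features alone. By (12), Hölder's inequality and $Z\ge1$, every $\mathbf w$ in the chart satisfies

$$P(y^T|\mathbf w)\le\Pr\nolimits_U(y^T\text{ is feasible})\le\bar Q(y^T)^{1-1/q}\,\bar\Psi^{1/q}.$$

For pairs $(y^T,\mathbf w)$ satisfying (11), this gives

$$\log\frac{P(y^T|\mathbf w)}{\bar Q(y^T)}\le\frac{\log\bar\Psi-\log P(y^T|\mathbf w)}{q-1}\le\frac{\log\bar\Psi}{q-1}+O(1).$$

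By (9) and (13), the regret of the final learner is therefore at most

$$\Phi_d(T)+O(1)+\sum_{\text{charts}}\big(\log(\bar\Psi/\mathbf E\bar\Psi)\big)_+ .$$

Each summand has expectation at most one, since $(\log a)_+\le a$. ∎

### 4.3. Proof of Theorem 4

By Cover (1965), $T$ vectors in general position in $\mathbb R^d$ have $2\sum_{i<d}\binom{T-1}i$ separable labelings. Thus $S_T\ge cT^m$ almost surely, which is the lower bound.

For the upper bound, apply Lemma 7 with $s=B$, and define the charts and $f_t$ as above with this $H$. Cover each chart by $O(H^m)$ cubes of side $1/H$. Divide time into at most $B$ batches of length at most $\lceil T/B\rceil$.

Given $U$ and a cube, predict each batch with the uniform distribution on the strict sign patterns that its functions $f_t$ take on the cube. Lookahead $T/B$ suffices for this. Let $\bar Q$ be the average of these learners over charts, cubes and $U$.

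Let $\mathbf w'$ satisfy (10), so that $P(y^T|\mathbf w')\ge T^{-C}$. For large $C'$, the intersection of the event in (12) with $\{\max_t|U_t|\le C'\log T\}$ has probability at least $P(y^T|\mathbf w')/2$. On this intersection, if $f_t$ vanishes somewhere on the cube representing $\mathbf w'$, then

$$\frac{|\langle\mathbf x_t,\mathbf w'\rangle|}{\|\mathbf w'\|_\infty}=O\Big(\frac{\log T}H\Big)\le\frac{e^{-B}}T.$$

Let $k_i$ count these rounds in batch $i$. Lemma 7(a) gives $\sum_ik_i\le C(\log T)/B$. By (F1), batch $i$ has at most $(1+k_i)^d$ patterns. Concavity of the logarithm now yields

$$\bar Q(y^T)\ge cH^{-m}\Big(1+\frac{C\log T}{B^2}\Big)^{-dB}P(y^T|\mathbf w').$$

So $(Q_H+\bar Q)/2$ has expected regret at most

$$m\log T+O\Big(B+\log\log T+B\log\Big(2+\frac{\log T}{B^2}\Big)\Big).$$

The last error term absorbs the other two, because $\log\log T\le2\log B+\log(2+B^{-2}\log T)$. ∎

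## References

L. L. Campbell. A coding theorem and Rényi's entropy. *Information and Control*, 8:423–429, 1965.

H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, EC-14:326–334, 1965.

M. Drmota, P. Jacquet, C. Wu, and W. Szpankowski. Phase transition of regret for logistic regression with large weights. In *ALT*, PMLR 313, 2026a.

M. Drmota, P. Jacquet, and W. Szpankowski. Sharp minimax regret for general classes with unbounded weights. arXiv:2612.12938, 2026b.

D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. In *COLT*, 2018.

P. Jacquet, G. I. Shamir, and W. Szpankowski. Precise minimax regret for logistic regression. In *ISIT*, 2022. hal-03279834.

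N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. In *SODA*, 2021.

J. Qian, A. Rakhlin, and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):3–17, 1987.

C. Wu, M. Heidari, A. Grama, and W. Szpankowski. Expected worst case regret via stochastic sequential covering. arXiv:2209.04417, 2022.

## Appendix A. Proof of Lemma 3

Translate $K$ so that $\langle\theta,K\rangle=[0,\omega]$. Only $b\in(0,\omega)$ contributes to the integral. Let $a$ be the number of indices $j$ with $\lambda_j\le\omega/(32d)$.

If $a=0$, monotonicity of $Z$ gives $\Gamma\le2^q$. The integral is then at most $2^q\omega\le32d\,2^q\lambda_1=64dq/T$. Assume from now on that $a\ge1$.

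For $j\le a$, let $F_j$ be the distribution function of $\langle\theta,\cdot\rangle$ under the uniform distribution on $K+\lambda_j\mathcal B_d$. By (F2), $F_j'\le d/\omega$. The set $K_-+\lambda_j\mathcal B_d$ lies in the part of $K+\lambda_j\mathcal B_d$ where $\langle\theta,\cdot\rangle\le b+\lambda_j$, and similarly for $K_+$. Hence

$$\frac{N_j(K_-)}{N_j(K)}\le F_j(b)+\frac{d\lambda_j}\omega,\qquad\frac{N_j(K_+)}{N_j(K)}\le1-F_j(b)+\frac{d\lambda_j}\omega.$$

For $j>a$ we bound both ratios by one. Put

$$\alpha=\frac aq,\qquad F=\frac1a\sum_{j\le a}F_j,\qquad\xi=\frac{4d\lambda_a}{a\omega}\le\frac1{8a}.$$

By (2), $\sum_{j\le a}\lambda_j\le4\lambda_a$. The inequality of arithmetic and geometric means then gives

$$\Gamma(b)\le\big[(F(b)+\xi)^\alpha+(1-F(b)+\xi)^\alpha\big]^q.\tag{14}$$

If $a=q$, then $\Gamma\le e^{2q\xi}\le1+4q\xi$. The integral is at most $4q\xi\omega=16dq/T$.

Finally, let $1\le a<q$. The binomial coefficients $\binom\alpha{2i}$ are negative for $i\ge1$, so

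$$(1+\delta)^\alpha+(1-\delta)^\alpha\le2-\alpha(1-\alpha)\delta^2\qquad(|\delta|\le1).$$

Apply this in (14) with $\delta=(2F(b)-1)/(1+2\xi)$. Using $(1+2\xi)^a\le e^{1/4}$ and $(1+2\xi)^2\le2$, we get

$$\Gamma(b)\le e^{1/4}\,2^{q-a}\exp\Big(-\frac{a(q-a)}q\big(F(b)-\tfrac12\big)^2\Big).\tag{15}$$

On the interval $[\omega/(8d),\,\omega-\omega/(8d)]$, (F2) gives $F'\ge c/\omega$. At its left end $F\le\frac18+\frac1{32}<\frac14$, and likewise at its right end $F>\frac34$. So $F(b_0)=\frac12$ for some $b_0$ in this interval, and

$$\big|F(b)-\tfrac12\big|\ge c|b-b_0|/\omega\qquad\text{for all }b\in[0,\omega].$$

Integrating (15) and using $\omega<32d\lambda_{a+1}$, we find

$$\int_0^\omega\Gamma(b)\,db\le C\,2^{q-a}\lambda_{a+1}\sqrt{\frac q{a(q-a)}}=\frac{2Cq}T\sqrt{\frac{a+1}a}=O(q/T).\qquad\blacksquare$$

## Appendix B. Proof of Lemma 6

Let $\gamma=\Pr(G_K)$ and $\beta=\Pr(g\text{ cuts }D_u)$. Define $\gamma',\beta'$ in the same way for $K'$ and $u'$.

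**Proof of (5).** The diameter of $K$ is at least $V^{1/m}$. Projecting $\mathbf g$ on a diameter shows that $\max_Kg-\min_Kg\ge V^{1/m}$ with probability at least $0.3$. With probability at least $0.2$, this holds together with $\|\mathbf g\|^2\le10m$. Given such a $\mathbf g$, the condition $|h_K(g)|\le\eta_K$ places $g_0$ in an interval of length $2\eta_K$ within a bounded range. Hence

$$\gamma\ge c\,\eta_K.\tag{16}$$

By (3), $\Pr(E_K)=n\gamma(1-\beta)^{2n-1}\ge cn\eta_K$. This implies (5), because $n\varepsilon r=\Theta(q^{-3/2})$.

**Proof of (6).** Condition on the component of $\mathbf g$ orthogonal to $u-u'$. Then $g$ is determined by the pair $(g(u),g(u'))$, whose conditional density is at most $1/(2\pi\Delta)$.

Changing this pair by $(a,a')$ changes $g$ by $a$ on $D_u$ and by $a'$ on $D_{u'}$, up to errors of at most

$$r|a-a'|/\Delta\le\tfrac12\max(|a|,|a'|).$$

The same is true of the two medians. So the map $(g(u),g(u'))\mapsto(h_K(g),h_{K'}(g))$ is injective, and its inverse is $2$-Lipschitz in the maximum norm. The preimage of $[-\eta_K,\eta_K]\times[-\eta_{K'},\eta_{K'}]$ thus has area $O(\eta_K\eta_{K'})$. With (16),

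$$\Pr(G_K\cap G_{K'})\le C\gamma\gamma'/\Delta.$$

Let $\beta''$ be the probability that $g$ cuts both balls. This requires $|g(u)|\le r\|\mathbf g\|$ and $|\langle\mathbf g,u-u'\rangle|\le2r\|\mathbf g\|$. The second condition concerns only the direction of $\mathbf g$, which is independent of its length, and has probability $O(r/\Delta)$. Given $\mathbf g$, the first has probability at most $r\|\mathbf g\|$. Thus $\beta''=O(r^2/\Delta)$.

Distinguishing whether the two cutting features are the same, we obtain

$$\Pr(E_K\cap E_{K'})\le\big(n^2\gamma\gamma'+n\Pr(G_K\cap G_{K'})\big)(1-\beta-\beta'+\beta'')^{2n-2}.$$

By (3), it follows that

$$\frac{\Pr(E_K\cap E_{K'})}{\Pr(E_K)\Pr(E_{K'})}\le\Big(1+\frac C{n\Delta}\Big)(1+2\beta'')^{2n}\Big(1+\frac1T\Big).$$

This is $e^{O(1/(n\Delta))}$, since $nr\le1$ and $\Delta\le\sqrt m$. ∎

## Appendix C. Proof of Lemma 7

**Features in slabs.** For $\|\mathbf u\|_\infty=1$, let $\nu(\mathbf u,\delta)$ be the number of $t$ with $|\langle\mathbf x_t,\mathbf u\rangle|\le\delta$. Each feature satisfies this with probability $O(\delta)$, so

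$$\Pr\big(\nu(\mathbf u,\delta)\ge k\big)\le(C_0T\delta/k)^k.$$

For large $C$, this is below any prescribed power of $1/T$ in each of two cases: when $k\ge C(T\delta+\log T)$, and when $\delta\le4e^{-s}/T$ and $k\ge C(\log T)/s$.

Take a union bound over a $T^{-2}$-net of vectors $\mathbf u$ and over $\delta=2^iT^{-2}$ with $0\le i=O(\log T)$. Any slab with $\delta\ge T^{-2}$ has its features contained in one of these slabs, whose parameter is at most $4\delta$. With probability at least $1-T^{-2}$ we obtain (a), together with

$$\nu(\mathbf u,\delta)\le C(T\delta+\log T)\qquad\text{for all }\mathbf u\text{ and }\delta>0.\tag{17}$$

**Weights with $\|\mathbf w\|_\infty\le H$.** Write $\mathbf w=\rho\mathbf u$ with $\rho\ge0$ and $\|\mathbf u\|_\infty=1$. Let $\rho_0$ be the least power of two that is at least $\max(\rho,1)$. Put

$$\kappa=(T/\rho_0+\log T)^{-1/2}\le\tfrac14,\qquad z_t=y_t\langle\mathbf x_t,\mathbf w\rangle.$$

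Summing (17) over $\delta=i/\rho$, $i\ge1$, or using the trivial bound $T$ when $\rho\le1$, we get $\sum_te^{-|z_t|/2}\le C\kappa^{-2}$.

Round $\rho$ to a neighboring multiple of $\kappa\rho_0/2$. Keep one coordinate $\pm1$ of $\mathbf u$, and round the other $m$ to neighboring multiples of $\kappa/\rho_0$. Make these roundings random, independent and unbiased. The resulting $\tilde{\mathbf w}$ satisfies

$$\mathbf E\tilde{\mathbf w}=\mathbf w,\qquad|\langle\mathbf x_t,\tilde{\mathbf w}-\mathbf w\rangle|\le\kappa(|z_t|+C).$$

The loss $\phi(z)=\log(1+e^{-z})$ has $0<\phi''(z)\le e^{-|z|}$. In Taylor's formula the linear terms have mean zero. So the expected increase in total loss is at most

$$C\kappa^2\sum_t(1+|z_t|)^2e^{-3|z_t|/4}=O(1).$$

In particular, some rounded vector has loss at most that of $\mathbf w$ plus $O(1)$.

For each $\rho_0$, all rounded vectors lie in a deterministic set. Since $d\le2m$, its size is at most

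$$C\kappa^{-d}\rho_0^m\le C(T+\rho_0\log T)^m=O\big((H\log T)^m\big).$$

There are $O(\log T)$ values of $\rho_0$. Let $Q_H$ give weight $1/2$ to the uniform mixture of $P(\cdot|\tilde{\mathbf w})$ over all these vectors, and weight $1/2$ to the uniform distribution on label sequences. Then (9) holds whenever $\|\mathbf w\|_\infty\le H$.

**Weights with $\|\mathbf w\|_\infty>H$.** Let $\mathbf w'$ minimize the loss on the segment from $H\mathbf w/\|\mathbf w\|_\infty$ to $\mathbf w$. If $\|\mathbf w'\|_\infty=H$, then (9) follows from the previous case.

Otherwise the radial derivative of the loss at $\mathbf w'$ is nonpositive. With $z_t=y_t\langle\mathbf x_t,\mathbf w'\rangle$, this says $\sum_tz_t\phi'(z_t)\le0$. The function $\phi(z)-z\phi'(z)$ is the binary entropy of $p(z)$, and is at most $(1+|z|)e^{-|z|}\le2e^{-|z|/2}$. Hence

$$-\log P(y^T|\mathbf w')\le\sum_t\big(\phi(z_t)-z_t\phi'(z_t)\big)\le2\sum_te^{-|z_t|/2}.$$

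The terms with $|z_t|>2\log T$ contribute at most $2$. Since $2(\log T)/H\le e^{-s}/T$, part (a) shows that there are at most $C(\log T)/s$ other terms. This proves (10). ∎
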